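# Dimension Limits for Root-$T$ Estimation of Normal-Rank Impulse Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vianna (2026) obtains $\sqrt T$ inference for recursive responses to normal-rank shocks when the transition has a fixed number of parameters. We determine how many parameters any estimator can tolerate. Our example is a nonlinear autoregression with a known, smooth, increasing lag function and $p\le T/4$ unknown coefficients on independent standard Gaussian predictors. The ratio of the innovation density to the normal density is bounded above and below and has Hölder smoothness $s$. For a fixed horizon, a fixed shock $\delta\ne0$, and $s\ge1$, the minimax error has exact order $T^{-1/2}+\{p/(T\log T)\}^{s+1}$. With one derivative, the $\sqrt T$ rate is therefore attainable if and only if $p=O(T^{3/4}\log T)$. The exponent $3/4$ does not fall when smoothness is removed. For $0\le s<1$, the critical dimension is $T^{3/4}\exp\{-|\delta|\sqrt{(1-s)\log T/8}\}$, up to powers of $\log T$. The uncorrected empirical-residual estimator can fail as soon as $p/\sqrt T\to\infty$. For the impact response and $s\ge1$, a bandwidth-free correction gives valid Wald intervals when $p=o(T^{3/4})$.

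## 1 Introduction

### 1.1 The unresolved growing-dimension problem

A normal-rank shock adds $\delta$ to the normal score of a structural innovation (Gouriéroux and Lee, 2023). Its effect depends on the innovation distribution, which must be learned from generated residuals. Vianna (2026) shows that using the residual order statistics in the recursion gives an asymptotically linear estimator, with standard errors computed from residual spacings. That theory fixes the dimension of the transition parameter and leaves high-dimensional transitions open.

Estimating many coefficients distorts the residual distribution. Part of the distortion is a removable bias, so the failure of one estimator does not show how far the theory can be extended. We ask at which dimension the sample stops containing enough information for $\sqrt T$ estimation by any method.

### 1.2 Contributions

We answer this question in the model of Section 2. It has a known nonlinear lag function, $p$ Gaussian predictors, and an unknown innovation density comparable to the normal density. The lower bounds carry over to every larger model. The upper bounds concern this model and show that the lower bounds are sharp for it.

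First, we find the minimax rate, including its logarithm, at every fixed horizon when the density has $s\ge1$ derivatives. The case $s=1$ is a uniform version of the differentiability condition in Vianna (2026). In that case, no bias correction, smoother, or alternative transition estimator is uniformly $\sqrt T$-consistent beyond $p\asymp T^{3/4}\log T$.

Next, we find the rate up to logarithms for $0\le s<1$, which includes discontinuous densities. Here the problem is polynomially easier than Gaussian deconvolution. For $s=0$, deconvolving noise of variance $p/T$ loses the $\sqrt T$ rate at $p=T^{1/2+o(1)}$, whereas the actual limit is $T^{3/4+o(1)}$. Roughness that would bias the response also helps locate the transition coefficients. In this range the shock size enters the rate.

Finally, we give a bandwidth-free correction. For the impact response and $s\ge1$, it recovers the fixed-dimensional influence function and spacing standard error when $p=o(T^{3/4})$. For $s=1$, this is within one logarithm of the limit for all procedures.

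### 1.3 Relation to the literature

The impact response is the centered Wang (2000) transform of the innovation law. The role of $p\asymp\sqrt T$ for residual empirical processes goes back to Portnoy (1986) and Mammen (1996). Cattaneo, Jansson and Ma (2019) remove a related bias from two-step estimators when $p=O(\sqrt T)$. Closest in mechanism are El Karoui and Purdom (2018), who treat high-dimensional prediction errors as Gaussian convolutions of the true errors and deconvolve them. These results describe particular procedures. Koltchinskii and Zhilova (2021) obtain minimax smoothness thresholds for functionals of a high-dimensional Gaussian mean. Our impact response does not depend on the high-dimensional parameter at all.

We borrow several tools. Oscillating alternatives and deconvolution kernels come from Carroll and Hall (1988), Stefanski and Carroll (1990), and Fan (1991); Butucea (2007) treats quadratic functionals in that setting. Bounding a mixture likelihood ratio by its second moment is standard (Ingster and Suslina, 2003). Our estimators use simulation-extrapolation (Cook and Stefanski, 1994), twicing kernels (Newey, Hsieh and Robins, 2004), and Hellinger selection (Birgé, 2006). It is also known that irregular errors permit faster estimation of regression coefficients; see Compton and Schramm (2026) for recent results. The step needed here is to show that this gain offsets the bias in the response.

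### 1.4 Organization

Section 2 sets up the model. Section 3 states the minimax rates. Section 4 treats bandwidth-free inference, and Section 5 concludes. All proofs are in the appendices.

## 2 Population response and minimax error

### 2.1 A model that isolates the generated residuals

We observe $(Y_t,X_t)_{t=0}^T$, where $Y_0$ is a fixed number and

$$
Y_t=\mu(Y_{t-1})+\beta'X_{t-1}+U_t,\qquad X_t\sim N(0,I_p),\qquad U_t\sim F,\qquad \|\beta\|\le1. \tag{1}
$$

All $X_t$ and $U_t$ are mutually independent. Thus (1) is a structural autoregression with $p+1$ independent innovation components.

**Assumption 2.1.** The function $\mu$ is known and infinitely differentiable, each derivative of positive order is bounded, and $\inf\mu'>0$.

An example is $\mu(y)=y/2+\tanh(y)/4$. Put $W_t=Y_t-\mu(Y_{t-1})$. The sample is equivalent to the $T$ independent regression pairs $(X_{t-1},W_t)$.

Throughout, $Z$ is an independent standard normal variable, with density $\phi$ and distribution function $\Phi$. The $N(0,\lambda)$ density is $\phi_\lambda$, and

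$$\kappa=p/T,\qquad \ell=\log T .$$

### 2.2 Structural response

Fix a horizon $h\ge1$, a shock $\delta\neq0$, and an initial state $(\bar y,0)$, so that the predictors start at their mean. Let $\tau_\delta(y)=\Phi(\Phi^{-1}(y)+\delta)$. The shocked path replaces $U_1$ by $F^{-1}(\tau_\delta(F(U_1)))$ and keeps all other innovations. The response $\psi_h$ is the expected difference between the two paths of $Y$ at date $h$.

Set $y_1=\mu(\bar y)+u$ and $y_j=\mu(y_{j-1})+W_j$, and define

$$
\Pi(u,W_2,\dots,W_{h-1})=\prod_{j=1}^{h-1}\mu'(y_j),\qquad m(u)=\mathbb E\,\Pi(u,W_2,\dots,W_{h-1}).
$$

The function $\Pi$ is bounded away from zero, and it is bounded together with each of its derivatives. The shocked innovation has distribution function $\tau_{-\delta}\circ F$. Integration by parts gives

$$
\psi_h=\theta_m(F):=\int m(u)\,G(F(u))\,du,\qquad G(y)=y-\tau_{-\delta}(y). \tag{2}
$$

Since $W_t$ is distributed as $U_t+\|\beta\|Z$, the response depends only on $\|\beta\|^2$ and $F$. At impact, $m=1$.

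### 2.3 Innovation classes

Fix $L\ge2$. Let $\mathcal F_0$ contain the laws with mean zero, variance one, and density $f=w\phi$, where $1/L\le w\le L$. For $s>0$, let $\mathcal F_s$ impose in addition $\|w\|_{C^s}\le L$. With $j=\lceil s\rceil-1$, this norm is the largest of $\|w\|_\infty,\dots,\|w^{(j)}\|_\infty$ and the Hölder constant of $w^{(j)}$ with exponent $s-j$.

The minimax error is

$$
\mathcal R_s(T,p)=\inf\Big\{r:\ \sup_{\|\beta\|\le1,\ F\in\mathcal F_s}\mathbb P\big(|\hat\psi-\psi_h|>r\big)\le\tfrac14\ \text{ for some estimator }\hat\psi\Big\}.
$$

Randomized estimators are allowed. The positive constants $c,C$ may depend on $(s,L,\delta,h,\mu,\bar y)$, but not on $(T,p,\beta,F)$.

## 3 Limits on the transition dimension

**Theorem 3.1 (Smooth innovations).** In model (1), suppose Assumption 2.1 holds and $s\ge1$. For all large $T$ and all $1\le p\le T/4$,

$$
c\Big\{T^{-1/2}+\Big(\frac{p}{T\log T}\Big)^{s+1}\Big\}\le\mathcal R_s(T,p)\le C\Big\{T^{-1/2}+\Big(\frac{p}{T\log T}\Big)^{s+1}\Big\}.
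$$

**Theorem 3.2 (Rough innovations).** In model (1), suppose Assumption 2.1 holds and $0\le s<1$. Define

$$
d_s(\kappa)=\kappa^2\exp\Big\{|\delta|\sqrt{2(1-s)\log(1/\kappa)}\Big\}.
$$

For all large $T$ and all $1\le p\le T/4$,

$$
c\{T^{-1/2}+\ell^{-5}d_s(\kappa)\}\le\mathcal R_s(T,p)\le C\{T^{-1/2}+\ell^{3}d_s(\kappa)\}.
$$

Comparing the two terms in each bound gives the critical dimensions.

**Corollary 3.3 (Dimension regimes).** Under the same conditions:

(i) For $s\ge1$, $\mathcal R_s=O(T^{-1/2})$ if and only if $p=O(T^{1-1/(2s+2)}\log T)$.

(ii) For $0\le s<1$, let $p_*=T^{3/4}\exp\{-|\delta|\sqrt{(1-s)\ell/8}\}$. Then $\mathcal R_s=O(T^{-1/2})$ if $p\le p_*\ell^{-2}$, and $\sqrt T\mathcal R_s\to\infty$ if $p\ge p_*\ell^3$.

### 3.1 Interpretation of the rates

The obstruction does not appear in a first-order expansion. The predictors have mean zero and are independent of $U_t$, so the generated-residual term of Vianna (2026) vanishes in model (1).

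The following informal calculation explains the rates. Perturb the normal density by a ripple of amplitude $a$ and frequency $\omega$. The linear effect on the response averages out, but the curvature of $G$ leaves an effect of order $a^2/\omega^2$. Lemma B.1 shows that the unknown coefficients hide the ripple when

$$
\omega^2\gtrsim\frac{T\log T}{p}\qquad\text{and}\qquad Ta^2\lesssim p .
$$

The first condition lets the coefficient error blur the ripple. The second prevents a search over the $p$ coefficients from finding it.

Smoothness imposes $a\lesssim\omega^{-s}$. For $s\ge1$, this makes the second condition automatic. For $s<1$, the second condition binds, and the exponent of $p/T$ stays at two. The ripple is then best placed in the tail toward which the shock moves the rank, which produces the factor involving $\delta$.

For $s<1$, an observer who sees only the innovations plus noise of variance $p/T$ still faces error at least of order $(\kappa/\ell)^{s+1}$ (Remark B.2). The estimator for Theorem 3.2 does better by fitting $\beta$ and $F$ jointly.

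## 4 Bandwidth-free inference with many coefficients

### 4.1 The uncorrected estimator

Let $\hat\psi^{\mathrm E}_1$ be the empirical-quantile estimator of Vianna (2026), computed from least-squares residuals with exact integration.

**Proposition 4.1.** If $F=\Phi$ and $p\le T/4$, then $\psi_1=\delta$ and $\hat\psi_1^{\mathrm E}=\delta\sqrt{1-\kappa}+O_{\mathbb P}(T^{-1/2})$. Hence $\sqrt T|\hat\psi_1^{\mathrm E}-\psi_1|\to\infty$ in probability when $p/\sqrt T\to\infty$.

### 4.2 An extrapolated estimator

Split the regression pairs into three blocks of size $n=\lfloor T/3\rfloor$.

1. On block 1, compute a pilot $\tilde\beta$, by least squares unless stated otherwise. Put $e_t=W_t-\tilde\beta'X_{t-1}$ and $v=\|\tilde\beta-\beta\|^2$.
2. On block 2, compute $\hat v=(\|Pe\|^2-p)_+/n$, where $P$ projects onto the columns of that block's design matrix. Let $\hat m(u)$ average $\Pi(u,\cdot)$ over $\lfloor n/h\rfloor$ disjoint groups of that block's $W_t$.
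3. On block 3, let $\mathbb F$ and $\mathbb F^+$ be the empirical distribution functions of $e_t$ and $e_t+\sqrt{\hat v}Z_t$, where the $Z_t$ are simulated standard normals.

The estimator is

$$
\hat\psi^{\mathrm X}_h=2\theta_{\hat m}(\mathbb F)-\theta_{\hat m}(\mathbb F^+). \tag{3}
$$

Let $\bar\psi_1$ average $\hat\psi_1^{\mathrm X}$ over the three cyclic assignments of the blocks. With $e_{(i)}$ the ordered residuals of block 3, the spacing variance estimator is

$$
\hat\sigma^2=\sum_{i,j<n}(e_{(i+1)}-e_{(i)})(e_{(j+1)}-e_{(j)})\,\Gamma(i/n,j/n),\qquad \Gamma(y,y')=G'(y)G'(y')(y\wedge y'-yy').
$$

**Theorem 4.2 (Feasible Wald inference).** In model (1), suppose Assumption 2.1 holds and fix $F\in\mathcal F_1$. For $p\le T/4$, $\hat\psi_h^{\mathrm X}-\psi_h=O_{\mathbb P}(T^{-1/2}+\kappa^2)$. If $p=o(T^{3/4})$, then

$$
\sqrt T(\bar\psi_1-\psi_1)=\frac1{\sqrt T}\sum_{t=1}^T\zeta(U_t)+o_{\mathbb P}(1),\qquad \zeta(y)=\int G'(F(u))\big[\mathbf 1\{y\le u\}-F(u)\big]du,
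$$

and $\hat\sigma^2\to\mathbb E\zeta(U_t)^2>0$ in probability. The interval $\bar\psi_1\pm z_{1-\alpha/2}\hat\sigma/\sqrt T$ then has limiting coverage $1-\alpha$.

The function $\zeta$ is the sum of the ordinary-quantile and shifted-impact contributions of Vianna (2026) at $h=1$.

## 5 Conclusion

When the innovation density has one derivative, uniform $\sqrt T$ theory for normal-rank responses cannot extend beyond order $T^{3/4}\log T$ transition parameters in any model containing (1). In model (1), that order is attained. Further smoothness raises the exponent, while less smoothness costs only a subpolynomial factor that depends on the shock size.

Our upper bounds use Gaussian predictors and a known lag function. Theorem 3.2 leaves a logarithmic gap, and its pilot uses an exhaustive search. We do not know whether a polynomial-time estimator attains that rate.

## Appendix A. Preliminary bounds

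Changing the signs of $Y$ and $U$ preserves the assumptions and reverses the shock, so we take $\delta>0$. Stochastic orders are uniform over the parameter class unless $F$ is declared fixed. A *weight* is a smooth function of $u$ that obeys the same bounds on its derivatives as $\Pi$. Both $m$ and $\hat m$ are weights. We write $g^{\mathrm{ft}}(\xi)=\int e^{i\xi u}g(u)\,du$.

### A.1 The rank transformation

With $z=\Phi^{-1}(y)$, differentiation gives

$$
G'(y)=1-e^{\delta z-\delta^2/2},\qquad G''(y)=-\frac{\delta e^{\delta z-\delta^2/2}}{\phi(z)},\qquad G^{(j)}(y)=\frac{P_j(z)e^{\delta z}}{\phi(z)^{j-1}}\quad(j\ge2), \tag{4}
$$

for polynomials $P_j$. Write $\langle y\rangle=\min(y,1-y)$ and extend $G$ by zero outside $[0,1]$. For every $\eta\in(0,1)$, we have $|G'(y)|\le C_\eta\langle y\rangle^{-\eta}$ and $|G''(y)|\le C_\eta\langle y\rangle^{-1-\eta}$. In particular, $G$ is Hölder with exponent $1-\eta$. For $y\in(0,1)$ and every real $d$,

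$$
|G(y+d)-G(y)-G'(y)d|\le C_\eta\langle y\rangle^{-\eta}\min\{|d|,\ d^2/\langle y\rangle\}. \tag{5}
$$

This follows from Taylor's theorem when $|d|\le\langle y\rangle/2$, and from the Hölder bound otherwise.

### A.2 Added Gaussian noise

For $F\in\mathcal F_0$, let $F_\lambda$ and $f_\lambda$ be the distribution function and density of $U+\sqrt\lambda Z$. Here $\lambda$ ranges over a fixed bounded interval. Conditioning in a Gaussian pair gives

$$
f_\lambda=\phi_{1+\lambda}w_\lambda,\qquad w_\lambda(u)=\mathbb E\,w\Big(\frac u{1+\lambda}+\sqrt{\frac\lambda{1+\lambda}}\,Z\Big)\in[1/L,L]. \tag{6}
$$

Put $x=u/\sqrt{1+\lambda}$ and $z=\Phi^{-1}(F_\lambda(u))$. Both normal tail probabilities at $z$ are within a factor $L$ of those at $x$. The normal hazard rate grows linearly, so $|z-x|\le C/(1+|x|)$. Therefore

$$
\phi(z)\asymp\phi(x)\asymp f_\lambda(u),\qquad e^{\delta z}\asymp e^{\delta x}. \tag{7}
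$$

**Lemma A.1.** Let $m$ be a weight, and let $\mathbb F$ be the empirical distribution function of $n$ independent draws $e_t$ from $F_\lambda$. Then

$$
\theta_m(\mathbb F)-\theta_m(F_\lambda)=\frac1n\sum_t\zeta_\lambda(e_t)+O_{\mathbb P}(n^{-3/4}),
$$

where $\zeta_\lambda(y)=\int m(u)G'(F_\lambda(u))[\mathbf 1\{y\le u\}-F_\lambda(u)]\,du$ has mean zero and bounded variance.

*Proof.* Let $d=\mathbb F(u)-F_\lambda(u)$, so that $\mathbb Ed^2\le\langle F_\lambda(u)\rangle/n$. The minimum in (5) is at most $|d|^{3/2}\langle F_\lambda(u)\rangle^{-1/2}$. With $\eta=1/8$, the expected absolute remainder is at most $Cn^{-3/4}\int\langle F_\lambda\rangle^{1/8}$. Minkowski's inequality bounds the standard deviation of $\zeta_\lambda$ by $C\int\langle F_\lambda\rangle^{3/8}$. Both integrals are bounded, by (6). ∎

**Lemma A.2.** Let $0\le s\le1$, $F\in\mathcal F_s$, and $\Theta(\lambda)=\theta_m(F_\lambda)$ for a weight $m$. Then $\Theta$ is Lipschitz with a bounded constant, and for $\lambda>0$,

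$$
|\Theta''(\lambda)|\le C+C\int e^{\delta x}\frac{f_\lambda'(u)^2}{f_\lambda(u)}\,du,\qquad \lambda\Big(\frac{f_\lambda'(u)}{f_\lambda(u)}\Big)^2\le C\lambda^s(1+x^2). \tag{8}
$$

In particular, $|\Theta''(\lambda)|\le C\lambda^{s-1}$.

*Proof.* For $\lambda>0$, every derivative of $w_\lambda$ is bounded, locally uniformly in $\lambda$. By (4) and (7), all integrands below have Gaussian decay. We may therefore differentiate under the integral and integrate by parts. Write $f=f_\lambda$ and evaluate $G$ and its derivatives at $F_\lambda$. From $\partial_\lambda F_\lambda=f'/2$,

$$
\Theta'=\tfrac12\int m''G-\tfrac12\int mG''f^2 .
$$

By (4) and (7), $\int|G^{(j)}|f^j\le C_j$ for every $j\ge0$. Thus $\Theta'$ is bounded, and $\Theta$ is continuous at zero by dominated convergence.

The same argument with $m''$ in place of $m$ bounds the derivative of the first term of $\Theta'$. The derivative of the second term is

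$$
\tfrac12\int mG''f'^2+\tfrac1{12}\int mG'''\,(f^3)'+\tfrac14\int m'G''\,(f^2)'.
$$

One more integration by parts bounds the last two integrals by $C\sum_{j=2}^4\int|G^{(j)}|f^j$. Since $|G''|\le Ce^{\delta x}/f$, the first inequality in (8) follows.

Differentiating the Gaussian kernel in (6) and using $|w(u)-w(u')|\le C|u-u'|^s$ gives $|w_\lambda'|\le C\lambda^{(s-1)/2}$. This proves the second inequality. ∎

### A.3 Estimated noise variance and weight

For the least-squares pilot, $\mathbb Ev=p/(n-p-1)\le C\kappa$. For any pilot, put $\Delta=\beta-\tilde\beta$. With $X$ and $U$ the design matrix and innovation vector of block 2,

$$
\|Pe\|^2=\|X\Delta\|^2+2U'X\Delta+U'PU .
$$

Given $\Delta$, these terms have means $nv$, $0$, and $p$. Their variances are $2nv^2$, $4nv$, and at most $Cp$. Hence

$$
\mathbb E[(\hat v-v)^2\mid\tilde\beta]\le C(v+v^2+\kappa)/T. \tag{9}
$$

Also $\mathbb E|\hat m(u)-m(u)|\le CT^{-1/2}$ for every $u$, so

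$$
\theta_{\hat m}(F)-\psi_h=O_{\mathbb P}(T^{-1/2}). \tag{10}
$$

Given blocks 1 and 2, the residuals of block 3 are independent draws from $F_v$.

## Appendix B. Proofs of the lower bounds

### B.1 Perturbations hidden by the coefficients

Given $F$, define a prior $\pi_F$ as the law of

$$\beta=-(X_a'X_a)^{-1}X_a'U_a,$$

where $(X_a,U_a)$ is an auxiliary Gaussian design with $T$ rows and an independent vector of $T$ draws from $F$. Let $\bar{\mathbb P}_F$ be the law of the observed sample when $\beta\sim\pi_F$.

For $F=\Phi$, $\|\beta\|^2$ is a ratio of independent $\chi^2_p$ and $\chi^2_{T-p+1}$ variables. By rotation invariance of $X_a$, the law of $\|\beta\|^2/\|U_a\|^2$ does not depend on $F$. Moreover, $\|U_a\|^2/T=1+O_{\mathbb P}(T^{-1/2})$ on $\mathcal F_0$. Thus, under every $\pi_F$ and as $p\to\infty$,

$$
\|\beta\|^2=v_*+O_{\mathbb P}(\sqrt p/T),\qquad v_*=\frac p{T-p}\le\frac13. \tag{11}
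$$

**Lemma B.1.** Let $q(u)=\int e^{i\xi u}\nu(d\xi)$ be real and odd, where $\nu$ is a finite complex measure and $|q|\le1/2$. Suppose

$$
\text{(a)}\quad\int e^{-\kappa\xi^2/8}\,|\nu|(d\xi)\le\frac1T,\qquad\qquad\text{(b)}\quad\int q^2\phi_{1+\kappa}\le\frac\kappa{50}.
$$

Let $F^*$ have density $(1+q)\phi$. If $p\le T/4$ exceeds an absolute constant, the total variation distance between $\bar{\mathbb P}_{F^*}$ and $\bar{\mathbb P}_\Phi$ is at most $1/3$.

*Proof. Step 1: reduce to residuals.* Stack the auxiliary and observed designs and innovations into $(X,U)$, with $N=2T$ rows. Let $P$ project onto the columns of $X$, and put $e=(I-P)U$. Replacing $U$ by $U+X\gamma$ replaces $\beta$ by $\beta-\gamma$ and leaves the observed $W_t$ unchanged. The observed pairs are therefore one fixed function of $(X,e)$ under both hypotheses. It suffices to compare the two laws of $(X,e)$.

Their likelihood ratio is $\mathcal L=\mathbb E_\Phi[\prod_t\{1+q(U_t)\}\mid X,e]$. Take two conditionally independent copies of $U$ and write them as $S+D$ and $S-D$. Then

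$$
\mathbb E_\Phi\mathcal L^2=\mathbb E\prod_{t=1}^N\{1+q(S_t+D_t)\}\{1+q(S_t-D_t)\}. \tag{12}
$$

Given $X$, the vectors $S\sim N(0,I-P/2)$ and $D\sim N(0,P/2)$ are independent.

*Step 2: compare with independent coordinates.* The law of $(S,D)$ is invariant under simultaneous orthogonal transformations of $\mathbb R^N$. It is therefore determined by the law of

$$
\|D\|^2,\qquad S_\parallel=S'D/\|D\|,\qquad \|S\|^2-S_\parallel^2 .
$$

Because $D$ lies in the range of $P$, these three variables are independent. Their laws are $\frac12\chi_p^2$, $N(0,\frac12)$, and $\chi^2_{N-p}+\frac12\chi^2_{p-1}$ with independent summands.

Let $B\sim\mathrm{Beta}(\frac p2,\frac{N-p}2)$ and $B'\sim\mathrm{Beta}(\frac{p-1}2,\frac{N-p}2)$ be independent, and put $\sigma^2=1-B'/2\in[\frac12,1]$. Given $(B,B')$, draw independently

$$\tilde S\sim N(0,\sigma^2I_N),\qquad \tilde D\sim N(0,\tfrac B2I_N).$$

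By the beta-gamma identity, the first and third variables have the same joint law for $(\tilde S,\tilde D)$ as for $(S,D)$. Conditionally on them and on $(B,B')$, the second is $N(0,\sigma^2)$ instead of $N(0,\frac12)$. Since $\phi_{1/2}\le\sqrt2\,\phi_{\sigma^2}$, the law of $(S,D)$ is at most $\sqrt2$ times that of $(\tilde S,\tilde D)$.

The integrand in (12) is nonnegative. Given $(B,B')$, its expectation under the comparison law factorizes, and the terms linear in $q$ vanish by oddness. Hence

$$
\mathbb E_\Phi\mathcal L^2\le\sqrt2\,\mathbb Ee^{N\Upsilon},\qquad \Upsilon=\mathbb E\big[q(\tilde S_1+\tilde D_1)\,q(\tilde S_1-\tilde D_1)\mid B,B'\big].
$$

*Step 3: bound $\Upsilon$.* Since $\sigma^2\ge B/2$,

$$
|\Upsilon|\le\iint e^{-\sigma^2(\xi+\xi')^2/2-B(\xi-\xi')^2/4}\,|\nu|(d\xi)|\nu|(d\xi')\le\Big(\int e^{-B\xi^2/2}\,|\nu|(d\xi)\Big)^2 .
$$

If $B\ge\kappa/4$, condition (a) gives $N|\Upsilon|\le2/T$.

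If $B<\kappa/4$, the variables $\tilde S_1\pm\tilde D_1$ have variance in $[\frac12,1+\kappa]$, so their density is at most $2\phi_{1+\kappa}$. Cauchy–Schwarz and (b) give $N|\Upsilon|\le0.08p$.

Dasgupta and Gupta (2003, Lemma 2.2) prove that $\mathbb P(B\le xp/N)\le\exp\{\frac p2(1-x+\log x)\}$ for $0<x<1$. With $x=1/2$, this gives $\mathbb P(B<\kappa/4)\le e^{-p/11}$. For large $p$,

$$
\mathbb E_\Phi\mathcal L^2\le\sqrt2\,(e^{2/T}+e^{-p/100})\le13/9 .
$$

The total variation distance is at most $\frac12(\mathbb E_\Phi\mathcal L^2-1)^{1/2}\le1/3$. ∎

### B.2 Construction of the alternatives

Let $r=(\kappa/\ell)^{s+1}$ if $s\ge1$, and $r=\ell^{-5}d_s(\kappa)$ if $s<1$. Section B.4 proves $\mathcal R_s\ge cT^{-1/2}$, so we may assume $r\ge T^{-1/2}$. For large $T$, this implies $\kappa\ge T^{-1/2}$.

For a small constant $a_0>0$, set

$$
q(u)=aV(u)\sin\omega u-a'\sin u,\qquad a=a_0\omega^{-s},\qquad a'=a\sqrt e\;\mathbb E[ZV(Z)\sin\omega Z].
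$$

The frequency $\omega$, the even envelope $V$, and an interval $I$ with left endpoint $u_0$ are as follows.

- *Smooth case, $s\ge1$.* Take $\omega^2=16\ell/\kappa$, $V=1$, $u_0=0$, and $I=[0,1]$.
- *Rough case, $s<1$.* Take $\omega^2=64\ell^2/\kappa$ and $u_0=\sqrt{2(1-s)\log(1/\kappa)}\le\sqrt\ell$. Take $V(u)=\sum_\pm e^{-\ell(u\pm u_0)^2/2}$ and $I=[u_0,u_0+\ell^{-1/2}]$.

The function $q$ is odd and $\mathbb E[Zq(Z)]=0$. Thus $(1+q)\phi$ has mass one, mean zero, and variance one.

Let $\rho$ be the integral in (a) for the term $aV\sin\omega u$ alone. In the smooth case, $\rho=aT^{-2}$. In the rough case,

$$
\rho\le2a\,\mathbb Ee^{-\kappa(\omega+\sqrt\ell Z)^2/8}\le2a\big(e^{-\kappa\omega^2/32}+e^{-\omega^2/(8\ell)}\big)\le4aT^{-2}.
$$

Since $|\xi|e^{-\xi^2/2}\le e^{-\kappa\xi^2/8}$, we have $|a'|\le2\rho$. Condition (a) follows. Also $\|q\|_\infty\le Ca_0$ and, for $s>0$, $\|q\|_{C^s}\le Ca_0$. Hence $F^*\in\mathcal F_s$ for small $a_0$.

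For (b), the smooth case has $q^2\le4a^2=O(\kappa/\ell)$. In the rough case, $u_0^2(\kappa+1/\ell)$ is bounded, so

$$
\int V^2\phi_{1+\kappa}\le4\sqrt{\pi/\ell}\;\phi_{1+\kappa+1/(2\ell)}(u_0)\le C\ell^{-1/2}\kappa^{1-s}.
$$

Because $a^2\le\kappa^s$, the integral in (b) is again $o(\kappa)$. Lemma B.1 applies in both cases.

### B.3 Separation of the responses

Let $\psi^0,\psi^*$ be the responses under $\Phi,F^*$ at $\|\beta\|^2=v_*$, and let $m^0,m^*$ be the corresponding weights. Put $E=F^*-\Phi$. Then

$$
\psi^0-\psi^*=\int(m^0-m^*)G(F^*)-\int m^0G'(\Phi)E+\int m^0\big\{G(\Phi)+G'(\Phi)E-G(F^*)\big\}. \tag{13}
$$

*The first two terms are negligible.* Suppose $|\Psi^{(j)}(u)|\le C_je^{\delta|u|}$ for all $j\ge0$. Since $|V^{(j)}|\le C_j\omega^{j/2}$, repeated integration by parts gives, for every $N$,

$$
\Big|\int\Psi q\phi\Big|\le C_N\omega^{-N}+CT^{-2}.
$$

For large $N$ this is $o(r)$, because $\omega\to\infty$, $r\ge c\omega^{-C}$, and $r\ge T^{-1/2}$. Replacing the laws of the future innovations one at a time writes $m^0(u)-m^*(u)$ as a sum of at most $h$ such integrals, with constants uniform in $u$. The second term of (13) has the same form, with $\Psi(u)=\int_0^um^0G'(\Phi)$.

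*The third term is at least $cr$.* The function $G$ is concave, and every mixture of $\Phi$ and $F^*$ lies in $\mathcal F_0$. By Taylor's theorem, (4), (7), and $m^0\ge c$, the third term is at least

$$c\int e^{\delta u}E(u)^2/\phi(u)\,du .$$

Two integrations by parts give

$$
E(u)=-\frac a\omega V(u)\phi(u)\cos\omega u+O\Big(\frac a{\omega^2}\int|(V\phi)''|+|a'|\Big).
$$

In the rough case, $V\phi$ is a sum of two Gaussian bumps with width $(\ell+1)^{-1/2}$ and height of order $\phi(u_0)$. In both cases, therefore, $\int|(V\phi)''|\le C\phi(u_0)/|I|$, and $V\phi\asymp\phi\asymp\phi(u_0)$ on $I$. Since $\omega|I|\to\infty$, the error term is $o(a\phi(u_0)/\omega)$, and $\cos^2\omega u$ has average $1/2+o(1)$ on $I$. The third term of (13) is thus at least

$$
c\,a^2\omega^{-2}|I|\,e^{\delta u_0}\phi(u_0).
$$

This has order $(\kappa/\ell)^{s+1}$ in the smooth case and $\ell^{-2s-5/2}d_s(\kappa)$ in the rough case. Hence $\Delta_*:=\psi^0-\psi^*\ge cr$.

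*Reduction to testing.* The heat equation and the bounded second derivatives of $\Pi$ make $\psi_h$ Lipschitz in $\|\beta\|^2$. Moreover, $\sqrt p/T=o(r)$. For $\kappa\le1/\ell$ this follows from $r\ge T^{-1/2}$, and otherwise from $r\ge\ell^{-C}$. By (11), with probability tending to one under each prior, $\|\beta\|\le1$ and the response is within $\Delta_*/8$ of $\psi^0$ or $\psi^*$, respectively.

Suppose an estimator had error at most $\Delta_*/4$ with probability at least $3/4$ throughout the class. Choosing the nearer of $\psi^0$ and $\psi^*$ would test $\bar{\mathbb P}_\Phi$ against $\bar{\mathbb P}_{F^*}$ with total error at most $1/2+o(1)$. Lemma B.1 requires total error at least $2/3$. Therefore $\mathcal R_s\ge cr$.

### B.4 The parametric term

Take $\beta=0$ and densities $(1+aq)\phi$, where now $q$ is fixed, odd, smooth, compactly supported, and satisfies $\mathbb E[Zq(Z)]=0$. By (2), the derivative of $\psi_h$ at $a=0$ is $\mathbb E[q(Z)\Psi(Z)]$, where

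$$
\Psi(u)=\int_0^um(x)\big(e^{\delta x-\delta^2/2}-1\big)dx+\Psi_0(u).
$$

The bounded function $\Psi_0$ comes from the future innovations. Since $m\ge c$, the odd part of $\Psi$ grows exponentially and is not a multiple of $u$. We can therefore choose $q$ with a nonzero derivative.

For $a=a_0T^{-1/2}$, the responses differ by at least $cT^{-1/2}$. The chi-square divergence between the samples is at most $(1+Ca_0^2/T)^T-1$. For small $a_0$, the same testing argument gives $\mathcal R_s\ge cT^{-1/2}$. This completes the lower bounds in Theorems 3.1 and 3.2. ∎

**Remark B.2 (Comparison with deconvolution).** The smooth construction used $s\ge1$ only to apply Lemma B.1. For any $s\ge0$ with $(\kappa/\ell)^{s+1}\ge T^{-1/2}$, it satisfies (a) and separates the impact responses by $c(\kappa/\ell)^{s+1}$. By (6) and (a), $|w_\lambda-1|\le1/T$ for $\lambda\ge\kappa$. Thus $T$ independent draws from $F_\lambda$ alone cannot distinguish the two laws.

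## Appendix C. Proofs of the upper bounds and inference results

### C.1 Proposition 4.1 and Theorem 4.2

*Proof of Proposition 4.1.* The residual vector is rotation invariant with squared norm $\chi^2_{T-p}$. It is therefore distributed as $\sqrt B\,(Z_1,\dots,Z_T)$, with an independent $B\sim\mathrm{Beta}(\frac{T-p}2,\frac p2)$. The functional $\theta_1$ is scale equivariant, $\theta_1(\Phi)=\delta$, and $B=1-\kappa+O_{\mathbb P}(T^{-1/2})$. Apply Lemma A.1. ∎

*Proof of Theorem 4.2.* Condition on blocks 1 and 2, and let $\Theta(\lambda)=\theta_{\hat m}(F_\lambda)$. By Lemma A.2,

$$
|2\Theta(v)-\Theta(v+\hat v)-\Theta(0)|\le C|\hat v-v|+\int_0^{2v}\lambda|\Theta''(\lambda)|\,d\lambda. \tag{14}
$$

Here we used $\Theta(0)-2\Theta(v)+\Theta(2v)=\int_0^{2v}\min(\lambda,2v-\lambda)\Theta''(\lambda)\,d\lambda$. For any pilot with $v=O_{\mathbb P}(1)$, Lemma A.1, (9), and (10) give

$$
|\hat\psi^{\mathrm X}_h-\psi_h|\le O_{\mathbb P}(T^{-1/2})+\int_0^{2v}\lambda|\Theta''(\lambda)|\,d\lambda. \tag{15}
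$$

For $F\in\mathcal F_1$, $\Theta''$ is bounded. The least-squares pilot has $v=O_{\mathbb P}(\kappa)$, which proves the rate.

Now let $h=1$ and $p=o(T^{3/4})$. The right side of (14) is $O_{\mathbb P}(\sqrt{\kappa/T}+\kappa^2)=o_{\mathbb P}(T^{-1/2})$. Lemma A.1 yields

$$
\hat\psi_1^{\mathrm X}-\psi_1=\frac1n\sum_{t\in\text{block }3}\big\{2\zeta_v(e_t)-\zeta_{v+\hat v}(e_t+\sqrt{\hat v}Z_t)\big\}+o_{\mathbb P}(T^{-1/2}).
$$

As $\lambda\to0$, $\zeta_\lambda(U+\sqrt\lambda Z)\to\zeta(U)$ in $L^2$. Indeed, the defining integrands converge in $L^2$ for each $u$, with norms at most $Ce^{-cu^2}$. Each summand is conditionally centered, so it can be replaced by $\zeta(U_t)$ at a total cost of $o_{\mathbb P}(T^{-1/2})$. Averaging the three assignments proves the expansion.

Finally, $\hat\sigma^2=\iint\Gamma(\mathbb F(u),\mathbb F(u'))\,du\,du'$, where $\Gamma$ is set to zero on the boundary of $[0,1]^2$. This function is continuous and satisfies $|\Gamma(y,y')|\le C\langle y\rangle^{1/4}\langle y'\rangle^{1/4}$. The conditional mean of

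$$|\Gamma(\mathbb F(u),\mathbb F(u'))-\Gamma(F(u),F(u'))|$$

tends to zero as $v\to0$ and $n\to\infty$. By Cauchy–Schwarz and Jensen's inequality, it is at most $Ce^{-c(u^2+u'^2)}$. Dominated convergence gives $\hat\sigma^2\to\mathbb E\zeta(U)^2$ in probability. The limit is positive because $\zeta$ is not constant. ∎

### C.2 Upper bound in Theorem 3.2

Write $H^2$ for the squared $L^2$ distance between root densities. We use the Le Cam–Birgé selection theorem (Birgé, 2006). For a finite set $\mathcal M$ of laws and $n$ independent draws from any law $Q_0$, there is an estimator $\hat Q\in\mathcal M$ with

$$
\mathbb EH^2(\hat Q,Q_0)\le C\Big\{\min_{Q\in\mathcal M}H^2(Q,Q_0)+\frac{1+\log|\mathcal M|}n\Big\}, \tag{16}
$$

where $C$ is universal.

*Step 1: the pilot.* Put $\tau=T^{-1/2}$ and $\bar\kappa=\max(\kappa,T^{-1/3})$. Add independent $N(0,\tau)$ noise to each $W_t$ in block 1, and let $Q_0$ be the law of a resulting pair.

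Let $\mathcal M$ contain the laws of $(X,\gamma'X+\tilde U+\sqrt\tau Z)$, with $X\sim N(0,I_p)$ and $X,\tilde U,Z$ independent. Here $\gamma$ ranges over a $\tau$-net of the unit ball, contained in the ball and of size at most $(3/\tau)^p$. The law of $\tilde U$ ranges over the distributions on $\tau\mathbb Z\cap[-\ell,\ell]$ whose masses are multiples of $T^{-2}$. Then

$$
\log|\mathcal M|\le C(p\ell+\sqrt T\ell^2)\le CT\bar\kappa\ell .
$$

Round $U$ to the grid, and then round the masses. The second operation moves mass at most $C\ell T^{-3/2}$ over distance at most $2\ell$. Together with the Gaussian tail bound, this gives a candidate and a coupling with $\mathbb E(\tilde U-U)^2\le C\tau^2$. Joint convexity of $H^2$ and the bound $H^2(N(x,\tau),N(x',\tau))\le(x-x')^2/(4\tau)$ show that the minimum in (16) is at most $C\tau$.

Let $\tilde\beta$ be the coefficient vector of $\hat Q$. Then $v\le4$ and $\mathbb EH^2(\hat Q,Q_0)\le C\bar\kappa\ell$.

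*Step 2: the pilot error adapts to the roughness.* Let $g=\sqrt{f_\tau}$, and let $\tilde g$ be the root error density of $\hat Q$. Translation invariance gives

$$
H^2(\hat Q,Q_0)=\mathbb E_Z\|\tilde g-g(\cdot-\sqrt vZ)\|_2^2\ \ge\ \mathcal D:=\frac1{2\pi}\int|g^{\mathrm{ft}}(\xi)|^2(1-e^{-v\xi^2})\,d\xi .
$$

The inequality holds because $\mathcal D$ is the variance of the $L^2$-valued variable $g(\cdot-\sqrt vZ)$. By (6), $\int g\ge c$ and $\int|u|g\le C$. Hence $|g^{\mathrm{ft}}|\ge c$ on a fixed neighborhood of zero, and $v\le C\mathcal D$.

Put $g_\pm=g(u\pm\sqrt\lambda Z)$. Gaussian integration by parts and symmetry give

$$
f_{\tau+\lambda}'(u)=\frac1{2\sqrt\lambda}\mathbb E\big[Z(g_+-g_-)(g_++g_-)\big].
$$

Since $\mathbb E(g_++g_-)^2\le4f_{\tau+\lambda}(u)$, Cauchy–Schwarz and Plancherel's identity imply, for $\lambda\le2v$,

$$
\lambda\int\frac{f_{\tau+\lambda}'^{\,2}}{f_{\tau+\lambda}}\le\frac2\pi\int|g^{\mathrm{ft}}(\xi)|^2\,\mathbb E\big[Z^2\sin^2(\sqrt\lambda\,\xi Z)\big]d\xi\le48\,\mathcal D .
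$$

The last step uses $\mathbb E[Z^2\sin^2(\sqrt\lambda\xi Z)]\le\min(1,6v\xi^2)\le12(1-e^{-v\xi^2})$. By Markov's inequality, with probability at least $0.95$,

$$
v\le C\bar\kappa\ell,\qquad\lambda\int f_\lambda'^{\,2}/f_\lambda\le C\bar\kappa\ell\quad\text{for all }2\tau\le\lambda\le2v. \tag{17}
$$

*Step 3: the extrapolation bias.* Use estimator (3) with this pilot, and work on the event (17). By Lemma A.2, the range $\lambda\le2\tau$ contributes at most $C\tau$ to the integral in (15).

For $2\tau\le\lambda\le2v$, split the integral in (8) at $x=u_0:=\sqrt{2(1-s)\log(1/\bar\kappa)}$. Use (17) below this point and the second inequality of (8) above it:

$$
\lambda|\Theta''(\lambda)|\le C\lambda+Ce^{\delta u_0}\bar\kappa\ell+C\lambda^s\int_{u_0}^\infty(1+x^2)e^{\delta x}\phi(x)\,dx .
$$

The last integral is at most $C(1+u_0^2)e^{\delta u_0}\phi(u_0)\le C\ell e^{\delta u_0}\bar\kappa^{1-s}$. Hence $\lambda|\Theta''(\lambda)|\le C\bar\kappa\ell^2e^{\delta u_0}$, and the integral in (15) is at most $C\{\tau+\ell^3d_s(\bar\kappa)\}$. If $\bar\kappa\ne\kappa$, then $\bar\kappa=T^{-1/3}$ and this bound is $O(T^{-1/2})$. ∎

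### C.3 Upper bound in Theorem 3.1

Use the least-squares pilot. By (9), there is a constant $A$ such that

$$
\max(v,\hat v)\le A\kappa,\qquad|\hat v-v|\le AT^{-1/2}
$$

with probability at least $0.95$. Condition on blocks 1 and 2 within this event. With $\gamma=1/(2+2A)$, equation (6) gives $\mathbb P(|e_t|>|u|-1)\le C\phi(u)^\gamma$.

*Step 1: the estimator.* Put $s_1=s+1$, $\eta=\gamma/8$, and $c_1=\gamma/(10s_1)$. Define $b$, $r$, and $R>0$ by

$$
b^2=\max\Big\{\frac{A\kappa}{c_1\ell},\,T^{-1/(2s_1)}\Big\},\qquad r=b^{2s_1},\qquad\phi(R)=r^{1+2\eta}.
$$

Then $b\to0$, $r\ge T^{-1/2}$, and $r$ has the order stated in the theorem. On $|u|\le R+2$, we have $\phi(u)\ge cr^{1+3\eta}$. Terms of order $b^N$, with $N$ large, are therefore absorbed into the bounds below on this interval.

Let $k^{\mathrm{ft}}$ be real, smooth, even, equal to one near zero, and supported in $[-1,1]$. Define

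$$
K^{\mathrm{ft}}=1-(1-k^{\mathrm{ft}})^2,\qquad J^{\mathrm{ft}}(\xi)=K^{\mathrm{ft}}(\xi)e^{\hat v\xi^2/(2b^2)} .
$$

Since $\hat v/(2b^2)\le c_1\ell/2$, we have $|J(y)|\le C_NT^{c_1}(1+|y|)^{-N}$ for every $N$. Write $k_b=b^{-1}k(\cdot/b)$, and similarly for other kernels.

Let $\varrho$ be a cutoff with values in $[0,1]$ and uniformly bounded derivatives, equal to one on $[-R,R]$ and zero outside $[-R-1,R+1]$. Set

$$
\tilde F(u)=\frac1n\sum_{t\in\text{block }3}\int_{-\infty}^{(u-e_t)/b}J(y)\,dy,\qquad\hat\psi=\int\varrho\,\hat m\,G(\tilde F).
$$

Omitting the tails costs at most $C\int_{|u|>R}\phi^{1-\eta}\le Cr$. With $g=\varrho\hat mG'(F)$, inequality (5), applied with $\eta/2$, gives

$$
|\hat\psi-\theta_{\hat m}(F)|\le Cr+\Big|\int g(\tilde F-F)\Big|+C\int_{|u|\le R+1}\phi^{-1-\eta}(\tilde F-F)^2. \tag{18}
$$

*Step 2: local bounds.* On $[u-1,u+1]$, the $C^{s_1}$ norm of $F-F(u)$ is at most $Ce^{C|u|}\phi(u)$. By (4), (7), and the chain rule, that of $g$ is at most $Ce^{C|u|}$, because each factor $1/\phi$ in (4) is matched by a derivative of $F$. Since $R=O(\sqrt{\log(1/b)})$, it follows that $\|g\|_\infty+\|g'\|_\infty\le Cb^{-1/2}$.

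Write $\mathsf D\Psi=\Psi-k_b*\Psi$, so that $\mathsf D^2\Psi=\Psi-K_b*\Psi$. Both kernels decay faster than every power and have vanishing moments of every positive order. Taylor's theorem gives, for $|u|\le R+2$,

$$
|\mathsf DF|+|\mathsf D^2F|\le Cb^{s_1}e^{C|u|}\phi(u),\qquad|\mathsf Dg|\le Cb^{s_1}e^{C|u|}. \tag{19}
$$

Let $d=\hat v-v$, so that $|d|\le Ar\le Ab^2$. The mean of $\tilde F$ is $F$ convolved with the kernel whose transform is $K^{\mathrm{ft}}(b\xi)e^{d\xi^2/2}$. Therefore

$$
\mathbb E\tilde F-F=-\mathsf D^2F-d\,M_b*f',\qquad M^{\mathrm{ft}}(\xi)=K^{\mathrm{ft}}(\xi)\frac{e^{d\xi^2/(2b^2)}-1}{d\xi^2/b^2}. \tag{20}
$$

Each derivative of $M^{\mathrm{ft}}$ is uniformly bounded. Hence $|M_b*f'|\le Ce^{C|u|}\phi(u)$ on $|u|\le R+2$.

Each summand of $\tilde F(u)$ is $O(T^{c_1})$. When $|e_t|\le|u|-1$, it differs from $\mathbf 1\{u>0\}$ by $O(T^{c_1}b^N)$. Thus, on the same interval,

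$$
\operatorname{Var}\tilde F(u)\le CT^{2c_1-1}\phi(u)^\gamma. \tag{21}
$$

*Step 3: the quadratic term in (18).* By (19) and (20), the squared bias contributes at most $Cb^{2s_1}\int e^{C|u|}\phi^{1-\eta}\le Cr$. Since $(1+3\eta)(1+\eta-\gamma)\le1-\gamma/2$, the variance (21) contributes at most

$$
CT^{2c_1-1}r^{\gamma/2-1}\le Cr\,T^{2c_1-\gamma/4}\le Cr .
$$

*Step 4: the linear term in (18).* Symmetry of $k$ gives $\int g\,\mathsf D^2F=\int\mathsf Dg\,\mathsf DF$. By (19), the range $|u|\le R+2$ contributes $O(r)$ to the latter integral. Outside that range, $\mathsf DF$ is bounded and $\mathsf Dg=-k_b*g$ has $L^1$ norm $O(b^N)$. The term involving $d$ in (20) contributes $O(|d|)$. Hence the linear term has mean $O(r)$.

For its variance, write $\int g\tilde F=n^{-1}\sum_t\Lambda(e_t)$, where $\Lambda'=-J_b*g$. Since $\int J=1$,

$$
|J_b*g-g|\le b\|g'\|_\infty\int|yJ(y)|\,dy\le CT^{c_1}b^{1/2}.
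$$

Thus $|\Lambda(y)-\Lambda(0)|\le Ce^{C|y|}+CT^{c_1}b^{1/2}|y|$, and the variance is at most $C(1+T^{2c_1}b)/T$. If $b\le T^{-2c_1}$, this is at most $C/T\le Cr^2$. Otherwise $r^2\ge T^{-8s_1c_1}\ge T^{2c_1-1}$, and the variance is again at most $Cr^2$.

The conditional mean of the right side of (18) is therefore at most $Cr$. Markov's inequality and (10) complete the proof. ∎
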